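\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rs}{\rho_{\mathrm{sep}}}
\newcommand{\rr}{\rho_{\mathrm{row}}}

\title{Sharp Penalty Threshold and Implicit Objective of the\\ Single Loop Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the constant penalty parameter $\rho$ of the linearized augmented Lagrangian method can be, and what the method does when $\rho$ is smaller. The objective is smooth, nonconvex and stochastic, and the constraints are linear. We give three answers. First, for every $\rho>0$, the method with vanishing primal steps descends an implicit objective: the quadratic penalty function averaged over a torus of oscillations. Second, for almost every constraint matrix, the optimal $\widetilde O(\varepsilon^{-3})$ complexity holds as soon as $\rho$ makes the augmented Lagrangian strongly convex along each singular subspace \emph{separately}. This threshold can be zero for nonconvex objectives. Third, the threshold is sharp, and the exceptional matrices reflect a real resonance. For one objective, the method can fail with the constraint matrix $\operatorname{diag}(1,2,3)$ for every $\rho<1/14$, but succeeds for every $\rho>0$ when $3$ is replaced by a nearby irrational number.
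\end{abstract}

\section{Introduction}
The augmented Lagrangian method (ALM) was introduced so that the penalty parameter could stay finite \cite{hestenes,powell,bertsekas}. Its nonconvex theory says that a sufficiently large constant is enough, and says little about smaller constants. We study this gap for the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x\in\R^d}\big\{f(x):=\E_\xi[\tilde f(x,\xi)]\big\}\text{~subject to~}Ax=b,
\end{equation}
where $A\ne0$, the constraints are consistent, and $f$ is smooth and possibly nonconvex. The quadratic penalty function and the augmented Lagrangian are
\[
Q_\rho(x)=f(x)+\frac\rho2\|Ax-b\|^2,\qquad \mathcal L_\rho(x,\lambda)=Q_\rho(x)+\langle\lambda,Ax-b\rangle .
\]

Alacaoglu and Wright \cite{aw} analyzed a single-loop linearized ALM for \eqref{eq:P}, given below as Algorithm~\ref{alg}. They proved $\widetilde O(\varepsilon^{-3})$ complexity when $\rho$ is a large multiple of $L/\delta$. Here $L$ is the smoothness constant and $\delta$ is the smallest nonzero eigenvalue of $A^\top A$. In their method the primal step size vanishes while the dual step size stays constant. We use this separation of time scales to answer the following question.
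\begin{center}
\emph{What is the smallest penalty for which this method works, and what does it compute below that value?}
\end{center}

\paragraph{Two thresholds.} Let $\sigma_1,\dots,\sigma_J$ be the distinct nonzero singular values of $A$. Let $\cR_j$ be the eigenspace of $A^\top A$ for $\sigma_j^2$, so that $\cR=\cR_1\oplus\dots\oplus\cR_J$ is the row space of $A$. A function is \emph{convex along} a subspace if it is convex on every translate of that subspace. Define
\[
\rr=\min\{\rho\ge0:Q_\rho\text{ is convex along }\cR\},\qquad
\rs=\min\{\rho\ge0:Q_\rho\text{ is convex along each }\cR_j\}.
\]
Neither depends on $b$, and $\rs\le\rr\le L/\delta$. The first is what one expects from the classical role of the penalty. The second can be much smaller: for $f(x)=x_1x_2$ and $A=\operatorname{diag}(1,2)$, we have $\rr=1/2$ and $\rs=0$.

\paragraph{Nonresonance.} We call $A$ \emph{nonresonant} if $\sigma_1,\dots,\sigma_J$ can be ordered so that no $\sigma_j$ is an integer combination of $\sigma_{j+1},\dots,\sigma_J$. This holds if the $\sigma_j$ are rationally independent, hence for almost every $A$. It also holds whenever $J\le2$, by listing the smaller value first.

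\paragraph{Stationarity and oracle model.} As in \cite{aw}, a random pair $(\bar x,\bar\lambda)$ is \emph{$\varepsilon$-stationary in expectation} if
\begin{equation}\label{eq:kkt}
\E\|\nabla f(\bar x)+A^\top\bar\lambda\|\le\varepsilon,\qquad \E\|A\bar x-b\|\le\varepsilon .
\end{equation}
We have an oracle with $\E_\xi\tilde\nabla f(x,\xi)=\nabla f(x)$, and we assume throughout that
\begin{equation}\label{A1}\tag{A1}
\begin{gathered}
\E_\xi\|\tilde\nabla f(x,\xi)-\tilde\nabla f(x',\xi)\|^2\le L^2\|x-x'\|^2,\qquad
\E_\xi\|\tilde\nabla f(x,\xi)-\nabla f(x)\|^2\le V^2,\\
f^*:=\inf\{f(x):Ax=b\}>-\infty .
\end{gathered}
\end{equation}
These are the assumptions of \cite{aw}, except that $f$ need only be bounded below on the feasible set. They imply that $\nabla Q_\rho$ is Lipschitz with constant $L_\rho=L+\rho\|A\|^2$.

\paragraph{Approach and Contributions.} When the primal step is small, the constraint residual and the multiplier oscillate, with frequencies proportional to the singular values of $A$. Averaging out this oscillation leaves a gradient method. We draw consequences in three regimes.
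\begin{enumerate}
\item[I.] \emph{Any penalty} (Section~\ref{sec:any}). For bounded $f$ and every $\rho>0$, the method finds stationary points of an explicit relaxation of \eqref{eq:P}, provided the weight $\alpha_k$ in its gradient estimator decays more slowly than the step size. Its output then satisfies \eqref{eq:kkt} with the norms moved outside the expectations.
\item[II.] \emph{Above the threshold} (Section~\ref{sec:above}). The method attains \eqref{eq:kkt} with $\widetilde O(\varepsilon^{-3})$ complexity for all $\rho>\rs$ if $A$ is nonresonant, and for all $\rho>\rr$ if $A$ is arbitrary. This complexity is optimal up to logarithms \cite{arjevani}.
\item[III.] \emph{Below the threshold} (Section~\ref{sec:below}). When the relaxation has a gap, the method can oscillate forever. This shows that $\rs$ cannot be lowered and that nonresonance cannot be dropped.
\end{enumerate}
Section~\ref{sec:ext} treats exact gradients and general dual step sizes.

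\subsection{Related Works}
\paragraph{Constant penalty with nonconvex objectives.} The global analyses that we know for ALM without further regularization bound the multiplier increments by primal increments. This forces $\rho$ to be at least a multiple of $L/\delta$. See \cite{hong,hlr} for exact gradients, \cite{aw} for stochastic gradients, and \cite{liu} for a recent treatment of nonlinear constraints. Smoothed variants \cite{zl,hza} are different algorithms, which convexify with an additional proximal term. We know of no earlier global guarantee for Algorithm~\ref{alg} with $\rho<\rr$.

\paragraph{Local analysis of descent-ascent.} The closest result to our threshold is that of Wang and Chizat \cite[Proposition~3.1]{wc}. They linearize a game at a local Nash equilibrium. When the coupling dominates and has distinct singular values, they show that the rate is governed by the curvature along each singular vector. An and Lu \cite[Appendix~A]{al} rederive this by averaging. Our $\rs$ is a global counterpart of their quantity. The nonlinear problem has a feature that the linear one lacks: distinct singular values are no longer enough (Corollary~\ref{cor:res}).

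\paragraph{Oscillations and averaging.} Viewing primal-dual dynamics as a damped oscillator goes back at least to \cite{pb}; see also \cite{seung}. Limit cycles in low-dimensional games with bilinear coupling are studied in \cite{grimmer,hsieh,mourrat}. The near-identity change of variables in Lemma~\ref{lem:avg} is a discrete form of classical Krylov--Bogoliubov averaging \cite{svm}. The gradient estimator and the way its error enters a potential function come from \cite{storm}.

\paragraph{Notation.} We translate the origin so that $b=0$, and write $Q=Q_\rho$. The orthogonal projections onto $\ker A$, $\cR_j$ and $\cR$ are $P_0$, $P_j$ and $P$. The letter $C$ denotes constants that may depend on the problem, the parameters and the initial point, but not on the iteration counters or on the averaging window $T$. Constants $C_T$ may also depend on $T$.

\section{Any Penalty: The Implicit Objective}\label{sec:any}
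\begin{algorithm}[h]
\caption{Stochastic linearized ALM with variance reduction \cite{aw}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0,\lambda_0,g_0$, penalty $\rho>0$, step sizes $\eta_k>0$, weights $\alpha_k\in(0,1]$
\FOR{$k=0,1,\dots$}
\STATE $x_{k+1}=x_k-\eta_k(g_k+A^\top\lambda_k+\rho A^\top(Ax_k-b))$
\STATE $\lambda_{k+1}=\lambda_k+\rho(Ax_{k+1}-b)$
\STATE Draw $\xi_{k+1}$ and set $g_{k+1}=\tilde\nabla f(x_{k+1},\xi_{k+1})+(1-\alpha_k)(g_k-\tilde\nabla f(x_k,\xi_{k+1}))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and the Main Result}
We run Algorithm~\ref{alg} with step sizes
\begin{equation}\label{eq:eta}
\eta_k=\frac{\eta}{(k+k_0)^{p}\log^{p'}(k+k_0)},\qquad \eta>0,\quad k_0\ge2,\quad 0<p<\tfrac23,\quad p'\ge0 .
\end{equation}
The choice in \cite{aw} is $p=1/3$ and $p'=1$. We write $s_k=\sqrt{\eta_k}$ and $e_k=g_k-\nabla f(x_k)$.

Let $\cH=\R^d+i\cR\subseteq\mathbb C^d$, regarded as a real inner product space. We split each $Z\in\cH$ as $Z=u+z$, with \emph{center} $u=P_0Z\in\ker A$ and \emph{amplitude} $z=PZ$. Put
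\[
\Omega=(\rho A^\top A)^{1/2},\qquad U_t=e^{it\Omega}=P_0+\sum_{j=1}^Je^{it\sqrt\rho\,\sigma_j}P_j ,
\]
and let $\Omega^{-1}$ be the inverse of $\Omega$ on $\cR$. The closure $\G$ of $\{U_t:t\in\R\}$ is a compact group of isometries of $\cH$. Let $\E_U$ denote the mean under its Haar measure. The \emph{implicit objective} is
\begin{equation}\label{eq:F}
F(Z)=\E_U\,Q(\re UZ)=\lim_{T\to\infty}\frac1T\int_0^TQ(u+\re U_tz)\,dt .
\end{equation}
Since $F(u)=f(u)$ for feasible $u$, minimizing $F$ is a relaxation of \eqref{eq:P}. It replaces a feasible point by an oscillation around a feasible point. We measure the speed of the limit in \eqref{eq:F} by
\[
\dd(T)=\sup\Big\{\Big|\frac1T\int_0^T\phi(U_t)\,dt-\E_U\phi(U)\Big| : \phi\colon\G\to\R\text{ is $1$-Lipschitz in operator norm}\Big\}.
\]
For every $A$ we have $\dd(T)\to0$ as $T\to\infty$ (Appendix~\ref{app:pre}). Finally, we encode the iterates as
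\begin{equation}\label{eq:Z}
Z_k=x_k+i s_k\Big(\Omega^{-1}(A^\top\lambda_k+\mu_k)-\tfrac12\Omega x_k\Big).
\end{equation}
The shift $\mu_k\in\cR$ is zero, except in the proof of Theorem~\ref{th:above}.

\begin{theorem}\label{th:any}
Let \eqref{A1} hold, let $f$ be bounded, and let $\rho>0$ be arbitrary. Use \eqref{eq:eta} and $\alpha_k=(k+k_0)^{-q}$ with $0\le q<p$. Then for all $K\ge1$ and $T\ge1$,
\[
\frac1K\sum_{k=K}^{2K-1}\E\|\nabla F(Z_k)\|^2\le C\Big(\frac1{K\eta_K}+\dd(T)^2+\eta_KT^2+v_K\Big),
\]
where $v_K=0$ if $q=0$, and $v_K=\alpha_K+\eta_K/\alpha_K$ otherwise. In particular, the left-hand side tends to zero.
\end{theorem}

\begin{corollary}\label{cor:mean}
In the setting of Theorem~\ref{th:any}, draw $\hat k\in\{K,\dots,2K-1\}$ with probabilities proportional to $\eta_k$. Then, as $K\to\infty$,
\[
\big\|\E[\nabla f(x_{\hat k})+A^\top\lambda_{\hat k}]\big\|+\big\|\E[Ax_{\hat k}-b]\big\|\to0 .
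\]
\end{corollary}

\begin{remark}
Suppose all ratios $\sigma_i/\sigma_j$ are rational, as happens with one constraint or with orthonormal rows. Then $U_t$ is periodic and $\dd$ vanishes at each period. With $p=1/2$ and $p'=q=0$, the theorem gives an $\varepsilon$-stationary point of $F$ in $O(\varepsilon^{-4})$ iterations, the rate of stochastic gradient descent. As an example, for $f(x)=\cos x$ and the constraint $x=0$, we have $F(z)=J_0(|z|)+\rho|z|^2/4$, where $J_0$ is the Bessel function. Its minimizers have nonzero amplitude exactly when $\rho<1$.
\end{remark}

\subsection{Analysis}
The first lemma writes one iteration as a gradient step of size $\eta_k$ followed by a much larger rotation.

\begin{lemma}\label{lem:rot}
For any $\mu_k\in\cR$, let $D_k=g_k+\rho A^\top Ax_k-\mu_k$. Then
\[
Z_{k+1}=U_{s_k}(Z_k-\eta_kD_k+r_k)+is_{k+1}\Omega^{-1}(\mu_{k+1}-\mu_k),\qquad\|r_k\|\le Cs_k^3(\|z_k\|+\|PD_k\|).
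\]
Moreover,
\begin{equation}\label{eq:sizes}
\|A^\top\lambda_k+\mu_k\|\le C\|z_k\|/s_k,\qquad\|x_{k+1}-x_k\|\le Cs_k\|z_k\|+\eta_k\|D_k\| .
\end{equation}
\end{lemma}

The second lemma replaces a vector field by its average over the rotations.

\begin{lemma}\label{lem:avg}
Let $\Phi\colon\cH\to\cH$ be Lipschitz and let $T\ge1$. Define $N(Z)=\|\Phi(Z)\|+\|z\|$ and
\[
\bar\Phi(Z)=\E_U\,U^{-1}\Phi(UZ),\qquad\Psi(Z)=\int_0^T\Big(1-\frac tT\Big)U_{-t}\Phi(U_tZ)\,dt,\qquad\hat Z_k=Z_k-s_k\Psi(Z_k).
\]
Then $\|\hat Z_k-Z_k\|\le Cs_kTN(Z_k)$. If $Z_{k+1}=U_{s_k}(Z_k-\eta_k\Phi(Z_k)+\Delta_k)$, then
\begin{gather*}
\hat Z_{k+1}=U_{s_k}\big(\hat Z_k-\eta_k\bar\Phi(Z_k)+\Delta_k+R_k\big),\\
\|R_k\|\le C\eta_k\big(\dd(T)+s_kT\big)N(Z_k)+Cs_kT\|\Delta_k\| .
\end{gather*}
\end{lemma}

For $\Phi(Z)=\nabla Q(\re Z)$ we have $\bar\Phi=\nabla F$. Since $F$ is invariant under $U_{s_k}$, the two lemmas give a descent inequality for $F(\hat Z_k)$. It remains to bound the amplitude and the estimator error, each of which feeds the other. The complete proofs are in Appendix~\ref{app:any}.

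\section{Above the Threshold: Optimal Complexity}\label{sec:above}
\subsection{The Main Result}
We now use the parameters
\begin{equation}\label{eq:par}
\eta_k=\frac{\eta}{(k+k_0)^{1/3}\log(k+k_0)},\qquad\alpha_k=\min\{1,c_k\eta_k^2\},
\end{equation}
where $c_k$ is either a sufficiently large constant or $c_k=\log(k+k_0)$.

\begin{theorem}\label{th:above}
Let \eqref{A1} hold. Suppose that $A$ is nonresonant and $\rho>\rs$, or that $A$ is arbitrary and $\rho>\rr$. With the parameters \eqref{eq:par} and any initial point, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\E\Big[\eta_k\|\nabla f(x_k)+A^\top\lambda_k\|^2+\|Ax_k-b\|^2\Big]<\infty .
\end{equation}
Hence, for $\hat k$ uniform on $\{1,\dots,K\}$, the pair $(x_{\hat k},\lambda_{\hat k})$ satisfies \eqref{eq:kkt} with $K=\widetilde O(\varepsilon^{-3})$.
\end{theorem}

\begin{remark}
The theorem does not need $\mathcal L_\rho$ to have a saddle point, even locally. Take $f(x)=x_1x_2$, $A=\operatorname{diag}(1,2)$ and $0<\rho<1/2$. Then $\mathcal L_\rho(\cdot,\lambda)$ has no local minimizer for any $\lambda$, so the classical method of multipliers is undefined. Its linearization still converges.
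\end{remark}

\begin{remark}
With $c_k=\log(k+k_0)$, neither $\eta_k$ nor $\alpha_k$ uses any problem constant. If $c_k$ is constant, our proof may need a larger value than the $121L^2$ used in \cite{aw}. The constant hidden in $\widetilde O(\varepsilon^{-3})$ depends on the distance from $\rho$ to the threshold and on the decay of $\dd$. It is not uniform in $A$, and it can be very large near a resonance or when $J$ is large.
\end{remark}

\subsection{Analysis}
The proof uses the penalty only through one property, which says that descent on $F$ shrinks the amplitude. We ask for $\kappa>0$ and $W=\sum_{j=1}^J\omega_jP_j$, with $\omega_j\in(0,1]$, such that
\begin{equation}\label{D}\tag{D}
\langle Wz,\nabla F(Z)\rangle\ge\kappa\|z\|^2\qquad\text{for all }Z=u+z\in\cH .
\end{equation}

\begin{lemma}\label{lem:damp}
Either hypothesis on $A$ and $\rho$ in Theorem~\ref{th:above} implies \eqref{D}.
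\end{lemma}

The reason is that a nonresonant mode has mean zero given the later modes, so cross terms average out. Next, we center the multiplier by choosing
\begin{equation}\label{eq:mu}
\mu_k=P(\nabla f(u_k)+e_k),\qquad u_k=P_0x_k,\qquad\Phi(Z)=P\big(\nabla Q(\re Z)-\nabla f(u)\big).
\end{equation}
All averaging errors are then proportional to the amplitude or to the increments. For this reason a fixed window $T$ is enough, and the arithmetic of $A$ does not affect the exponent of $\varepsilon$.

\begin{lemma}\label{lem:one}
Let \eqref{A1} and \eqref{D} hold, and use \eqref{eq:par} and \eqref{eq:mu}. Put $S_k^2=\|P_0\nabla f(u_k)\|^2+\|e_k\|^2$. There are $T\ge1$ and $\theta>0$ such that, for all large $k$,
\[
\E Y_{k+1}\le\E Y_k-\frac{\eta_k}4\E S_k^2-\frac{\theta\kappa}4\E\|z_k\|^2+C\eta_k\alpha_k,
\]
where
\[
Y_k=f(u_k)-f^*+\frac{3\eta_k}{\alpha_k}\|e_k\|^2+\frac\theta{\eta_k}\langle W\hat z_k,\hat z_k\rangle\ge0 .
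\]
\end{lemma}

Theorem~\ref{th:above} follows by summing this inequality. The complete proofs are in Appendix~\ref{app:above}.

\section{Below the Threshold: Persistent Oscillation}\label{sec:below}
\subsection{The Main Result}
We say that the relaxation has a \emph{gap} at $\rho$ if $f\in C^\infty$ has a Lipschitz gradient, $Q_\rho$ is coercive, and $\inf F<f^*$.

\begin{theorem}\label{th:below}
Suppose the relaxation has a gap at $\rho$. Run Algorithm~\ref{alg} with exact gradients and step sizes \eqref{eq:eta} such that $\eta_0L_\rho<1$. Then, for a nonempty open set of initial pairs $(x_0,\lambda_0)$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\|Ax_k-b\|>0 .
\]
\end{theorem}

The first consequence is that $\rs$ is sharp for each objective, up to two changes of the problem that do not affect $\rs$.

\begin{corollary}\label{cor:sharp}
Let $A$ be arbitrary, let $f\in C^\infty$ be bounded below with Lipschitz gradient, and let $0<\rho<\rs$. Then there are $\bar x$ and $M>0$ such that the relaxation of
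\[
\min_x\ f(x)+\tfrac M2\|P_0(x-\bar x)\|^2\text{~subject to~}Ax=A\bar x
\]
has a gap at $\rho$.
\end{corollary}

The second is that the arithmetic of the singular values matters.

\begin{corollary}\label{cor:res}
There is a coercive $f\in C^\infty(\R^3)$ with Lipschitz gradient for which the following hold with $b=0$.
\begin{enumerate}
\item[(i)] For $A=\operatorname{diag}(1,2,3)$, we have $\rs=0$, but the relaxation has a gap at every $\rho\in(0,1/14)$.
\item[(ii)] For $A=\operatorname{diag}(1,2,a)$ with $a>0$ irrational, Theorem~\ref{th:above} applies for every $\rho>0$.
\end{enumerate}
\end{corollary}

The third explains why Theorem~\ref{th:any} does not use the weights \eqref{eq:par}. Below the threshold, these weights can amplify the variance.

\begin{proposition}\label{prop:var}
There is an instance with bounded $f$ satisfying \eqref{A1} such that the following holds. If $\rho<1$, the step sizes \eqref{eq:eta} satisfy $\eta_0L_\rho<1$, and $\alpha_k/\eta_k\to0$, then $\sup_k\E\|g_k-\nabla f(x_k)\|^2=\infty$ for some initial point.
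\end{proposition}

\begin{remark}
We do not decide the boundary case $\rho=\rs$. For resonant $A$ and $\rs<\rho\le\rr$, we have the sufficient condition \eqref{D} and the obstruction in Theorem~\ref{th:below}, but no formula for the threshold.
\end{remark}

\subsection{Analysis}
A sublevel set of $F$ below $f^*$ contains no point of zero amplitude. If its level is a regular value, descent near the boundary dominates the averaging errors, and the iterates cannot leave. The two corollaries follow by evaluating $F$ at one point. The complete proofs are in Appendix~\ref{app:below}.

\section{Extensions}\label{sec:ext}
We give two extensions, with proofs in Appendix~\ref{app:ext}.

\subsection{Exact Gradients and Constant Step Sizes}
\begin{theorem}\label{th:det}
Under the hypotheses of Theorem~\ref{th:above}, let $g_k=\nabla f(x_k)$ and let $\eta_k$ be a sufficiently small constant. Then \eqref{eq:sum} holds, so the complexity is $O(\varepsilon^{-2})$.
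\end{theorem}

\subsection{General Dual Step Sizes}
Replace the dual update by $\lambda_{k+1}=\lambda_k+\Gamma(Ax_{k+1}-b)$ with a constant matrix $\Gamma\succ0$, and keep the primal update. The matrix $\Gamma$ selects the directions along which convexity is needed.

\begin{theorem}\label{th:gamma}
Let \eqref{A1} hold and use \eqref{eq:par}.
\begin{enumerate}
\item[(i)] Let $x=(x^1,\dots,x^n)$ with constraints $A_lx^l=b_l$, and let $f$ be convex in each block $x^l$ when the others are fixed. Use the dual step size $\gamma_l>0$ for block $l$. For almost every $(\gamma_1,\dots,\gamma_n)$, the bound \eqref{eq:sum} holds for every $\rho>0$.
\item[(ii)] Let $\bar\delta=\|A\|_F^2/\operatorname{rank}A$. There is $\Gamma$, depending only on $A$, such that \eqref{eq:sum} holds for every $f$ and every $\rho>L/\bar\delta$. Conversely, for every $\Gamma$ and every $\rho<L/\bar\delta$, the conclusion of Theorem~\ref{th:below} holds for some $L$-smooth $f$, provided $\eta_0L_\rho<1$.
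\end{enumerate}
\end{theorem}

Thus, with the best dual step matrix, the worst-case threshold is set by the mean nonzero eigenvalue of $A^\top A$ and not by the smallest one. For linear systems, related effects appear in \cite{cdi,wc}.

\appendix
\section{Preliminaries}\label{app:pre}
\paragraph{The torus.} Each $U\in\G$ has the form $P_0+\sum_je^{i\vartheta_j}P_j$. The Kronecker--Weyl theorem states that $\frac1T\int_0^T\phi(U_t)\,dt\to\E_U\phi(U)$ for every continuous $\phi$ on $\G$. By the Arzel\`a--Ascoli theorem, the convergence is uniform over $1$-Lipschitz $\phi$. Thus $\dd(T)\to0$, and clearly $\dd\le2$. Each angle $\vartheta_j$ is uniformly distributed, so for $z\in P\cH$,
\begin{equation}\label{eq:haar}
\E_U\,Uz=\E_U\,U^{-1}z=0,\qquad\E_U\|\re Uz\|^2=\tfrac12\|z\|^2 .
\end{equation}
The function $F$ is invariant under $\G$, and
\begin{equation}\label{eq:gradF}
\nabla F(Z)=\E_U\,U^{-1}\nabla Q(\re UZ),\qquad\langle Z',\nabla F(Z)\rangle=\E_U\langle\re UZ',\nabla Q(\re UZ)\rangle .
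\end{equation}
In particular, $\nabla F$ is $L_\rho$-Lipschitz.

\paragraph{The step sizes.} Since $p<2/3$, the sequence $s_k$ decreases to zero and satisfies
\begin{equation}\label{eq:slow}
0\le1-s_{k+1}/s_k\le C/(k+k_0)\le Cs_k^3 .
\end{equation}

\paragraph{The estimator.} Let $\E_k$ denote expectation given $\xi_1,\dots,\xi_k$. These samples determine $g_k$, $x_{k+1}$ and $\lambda_{k+1}$. We use the recursion of \cite{storm}:
\begin{equation}\label{eq:storm}
e_{k+1}=(1-\alpha_k)e_k+n_{k+1},\qquad\E_kn_{k+1}=0,\qquad\E_k\|n_{k+1}\|^2\le2\alpha_k^2V^2+2L^2\|x_{k+1}-x_k\|^2 .
\end{equation}
To verify it, put $\chi(x)=\tilde\nabla f(x,\xi_{k+1})-\nabla f(x)$. Then $n_{k+1}=\alpha_k\chi(x_{k+1})+(1-\alpha_k)(\chi(x_{k+1})-\chi(x_k))$, and \eqref{A1} gives the bound. By induction, $x_k$, $\lambda_k$ and $g_k$ have finite second moments for each $k$. Hence finitely many initial iterations affect only the constants.

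\section{Any Penalty: Proofs for Section~\ref{sec:any}}\label{app:any}
\subsection{One-step recursions}
\begin{proof}[Proof of Lemma~\ref{lem:rot}]
Write $Z_k=x_k+iy_k$ and $s=s_k$. By \eqref{eq:Z}, we have $A^\top\lambda_k+\mu_k=s^{-1}\Omega y_k+\frac12\Omega^2x_k$. The primal update therefore reads
\begin{equation}\label{eq:x}
x_{k+1}=x_k-s\Omega y_k-\tfrac{s^2}2\Omega^2x_k-s^2D_k .
\end{equation}
These two identities give \eqref{eq:sizes}. The dual update gives $A^\top\lambda_{k+1}=A^\top\lambda_k+\Omega^2x_{k+1}$, so
\[
y_{k+1}=\frac{s_{k+1}}{s}\,y'+s_{k+1}\Omega^{-1}(\mu_{k+1}-\mu_k),\qquad y':=y_k+\tfrac s2\Omega(x_k+x_{k+1}).
\]
Substituting \eqref{eq:x} into $y'$, we obtain
\[
x_{k+1}+iy'=\big(I+is\Omega-\tfrac{s^2}2\Omega^2\big)Z_k-s^2D_k-is^3\big(\tfrac14\Omega^3x_k+\tfrac12\Omega D_k\big).
\]
Since $\Omega=\Omega P$, the right-hand side differs from $U_s(Z_k-s^2D_k)$ by at most $Cs^3(\|z_k\|+\|PD_k\|)$. By \eqref{eq:slow}, the term $(1-s_{k+1}/s)y'$ obeys the same bound.
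\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Write $Z=Z_k$ and $N=N(Z)$. For $U,U'\in\G$ we have $\|UZ-U'Z\|\le\|U-U'\|\|z\|$. Hence $U\mapsto U^{-1}\Phi(UZ)$ is bounded by $CN$ and is $CN$-Lipschitz. This gives $\|\Psi(UZ)\|\le CTN$ and the first claim. Also, $\Psi$ is $CT$-Lipschitz.

Let $v(t)=U_{-t}\Phi(U_tZ)$, which is $CN$-Lipschitz in $t$. Define
\[
\psi(s)=U_{-s}\Psi(U_sZ)=\int_0^T\Big(1-\frac tT\Big)v(t+s)\,dt .
\]
Integration by parts gives $\psi'(s)=-v(s)+\frac1T\int_0^Tv(t+s)\,dt$. Applying the definition of $\dd$ to inner products with unit vectors, we get
\[
\|\psi'(s)+\Phi(Z)-\bar\Phi(Z)\|\le C(s+\dd(T))N .
\]
We integrate over $[0,s_k]$ and multiply by $s_k$:
\[
\big\|s_k\psi(s_k)-s_k\Psi(Z)+\eta_k\Phi(Z)-\eta_k\bar\Phi(Z)\big\|\le C\eta_k(s_k+\dd(T))N .
\]
Next, $\|Z_{k+1}-U_{s_k}Z\|\le\eta_kN+\|\Delta_k\|$, and $s_k-s_{k+1}\le Cs_k^4$ by \eqref{eq:slow}. Therefore
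\[
\big\|s_{k+1}U_{-s_k}\Psi(Z_{k+1})-s_k\psi(s_k)\big\|\le Cs_kT(\eta_kN+\|\Delta_k\|)+Cs_k^4TN .
\]
The result follows by inserting the last two bounds into
\[
U_{-s_k}\hat Z_{k+1}=Z-\eta_k\Phi(Z)+\Delta_k-s_{k+1}U_{-s_k}\Psi(Z_{k+1}).\qedhere
\]
\end{proof}

We record the case $\mu_k=0$ and $\Phi(Z)=\nabla Q(\re Z)$. Here $D_k=\Phi(Z_k)+e_k$, $\Delta_k=r_k-\eta_ke_k$, and $\bar\Phi=\nabla F$ by \eqref{eq:gradF}. With $\epsilon_k=\dd(T)+s_kT$, the two lemmas give
\begin{equation}\label{eq:main}
\begin{gathered}
\hat Z_{k+1}=U_{s_k}\big(\hat Z_k-\eta_k(\nabla F(Z_k)+e_k+\zeta_k)\big),\\
\|\zeta_k\|\le C\epsilon_k(N(Z_k)+\|e_k\|),\qquad\|\hat Z_k-Z_k\|\le C\epsilon_kN(Z_k).
\end{gathered}
\end{equation}
Note that $\eta_k\le\epsilon_k^2$, and that \eqref{eq:main} does not require $f$ to be bounded.

\subsection{Main result}
\begin{proof}[Proof of Theorem~\ref{th:any}]
A bounded function with Lipschitz gradient has a bounded gradient. Hence $N(Z)+\|\nabla F(Z)\|\le C(1+\|z\|)$. Put $H_k=1+\|z_k\|+\|e_k\|$ and $\mathcal E_k=\E\|e_k\|^2$.

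\emph{Step 1: $\sup_k\E H_k^2<\infty$.} By \eqref{eq:haar} and \eqref{eq:gradF}, we have $\langle z,\nabla F(Z)\rangle\ge\frac{\rho\delta}2\|z\|^2-C\|z\|$. Apply $P$ to \eqref{eq:main} and expand the square. When $\epsilon_k\le1$, this gives
\[
\|\hat z_{k+1}\|^2\le\|\hat z_k\|^2-\rho\delta\eta_k\|z_k\|^2+C\eta_k\big[(1+\|z_k\|)(1+\|e_k\|)+\epsilon_kH_k^2\big].
\]
For this step only, fix $T$ so that $\epsilon_k$ is sufficiently small for all large $k$. In particular, we may assume $\|\hat z_k-z_k\|\le\frac12(1+\|z_k\|)$. Let $X_k=\E\|\hat z_k\|^2$. By Young's inequality, there are $a,C'>0$ such that, for large $k$,
\[
X_{k+1}\le(1-a\eta_k)X_k+a\eta_kC'(1+\mathcal E_k).
\]
By \eqref{eq:sizes}, we have $\|x_{k+1}-x_k\|^2\le C\eta_kH_k^2$. After increasing $C'$, \eqref{eq:storm} gives
\[
\mathcal E_{k+1}\le(1-\alpha_k)\mathcal E_k+\alpha_k\Big[2V^2+C'\frac{\eta_k}{\alpha_k}(1+X_k+\mathcal E_k)\Big].
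\]
Since $q<p$, there is $k_1$ beyond which both recursions hold, $a\eta_k\le1$, and $C'(2+2C')\eta_k/\alpha_k\le1/2$. Choose $B\ge\max\{1,4V^2\}$ with $\mathcal E_{k_1}\le B$ and $X_{k_1}\le2C'B$. By induction, these two bounds persist for all $k\ge k_1$. This proves the claim.

\emph{Step 2: the estimator.} Step 1 and \eqref{eq:storm} give $\alpha_k\mathcal E_k\le\mathcal E_k-\mathcal E_{k+1}+C(\alpha_k^2+\eta_k)$. On $[K-1,2K]$, the sequences $\alpha_k$ and $\eta_k$ vary by bounded factors, and $1/K\le C\eta_K$. Summing, we get
\begin{equation}\label{eq:bias}
\frac1K\sum_{k=K}^{2K-1}(1-\alpha_{k-1})^2\mathcal E_{k-1}\le Cv_K .
\end{equation}
If $q=0$, the left-hand side is zero.

\emph{Step 3: descent.} Let $T\ge1$ be arbitrary. If $s_KT>1$, the theorem follows from Step 1. Otherwise $\epsilon_k\le\epsilon_K\le3$ for $k\ge K$. By \eqref{eq:main} and the invariance and smoothness of $F$,
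\[
F(\hat Z_{k+1})\le F(\hat Z_k)-\eta_k\langle\nabla F(\hat Z_k),\nabla F(Z_k)+e_k+\zeta_k\rangle+C\eta_k^2H_k^2 .
\]
The point $\hat Z_k$ is determined by $\xi_1,\dots,\xi_{k-1}$. In expectation, we may thus replace $e_k$ by $(1-\alpha_{k-1})e_{k-1}$ in the inner product. Both $\|\zeta_k\|$ and $\|\nabla F(\hat Z_k)-\nabla F(Z_k)\|$ are at most $C\epsilon_KH_k$. Young's inequality and Step 1 now give
\[
\E F(\hat Z_{k+1})\le\E F(\hat Z_k)-\frac{\eta_k}2\E\|\nabla F(Z_k)\|^2+C\eta_k\big(\epsilon_K^2+(1-\alpha_{k-1})^2\mathcal E_{k-1}\big).
\]
Since $|F(Z)|\le C(1+\|z\|^2)$, we have $|\E F(\hat Z_k)|\le C$. Sum over $K\le k<2K$, divide by $K\eta_K$, and use \eqref{eq:bias}. For the last claim, let $K\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Let $\Sigma_K=\sum_{k=K}^{2K-1}\eta_k$, which tends to infinity. By \eqref{eq:sizes} and Step 1, we have $\E\|A^\top\lambda_k\|\le C/s_k$. Since $\Omega^2x_k=A^\top(\lambda_k-\lambda_{k-1})$, summation by parts gives $\Sigma_K\|\E\,\Omega^2x_{\hat k}\|\le C\eta_K/s_{2K}\le C$. Thus $\E Ax_{\hat k}\to0$.

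Summing the primal updates gives
\[
\E\big[\nabla f(x_{\hat k})+A^\top\lambda_{\hat k}+e_{\hat k}+\Omega^2x_{\hat k}\big]=\E[x_K-x_{2K}]/\Sigma_K .
\]
Here $\E e_k=e_0\prod_{j<k}(1-\alpha_j)\to0$, so it remains to show that the right-hand side vanishes. We know that $\E\|Px_k\|\le C$. Applying $P_0$ to \eqref{eq:main} with fixed $T$ and summing, we get
\[
\|\E[x_K-x_{2K}]\|/\Sigma_K\le C_T/\Sigma_K+\E\|\nabla F(Z_{\hat k})\|+\|\E e_{\hat k}\|+C\epsilon_K .
\]
By Theorem~\ref{th:any}, the upper limit is at most $C\dd(T)$. Let $T\to\infty$.
\end{proof}

\section{Above the Threshold: Proofs for Section~\ref{sec:above}}\label{app:above}
\subsection{Damping of the amplitude}
\begin{proof}[Proof of Lemma~\ref{lem:damp}]
Write $w=\re Uz$. If $\rho>\rr$, then $Q$ is $\nu$-strongly convex along $\cR$, with $\nu=(\rho-\rr)\delta$. By \eqref{eq:haar} and \eqref{eq:gradF},
\[
\langle z,\nabla F(Z)\rangle=\E_U\langle w,\nabla Q(u+w)-\nabla Q(u)\rangle\ge\tfrac\nu2\|z\|^2 .
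\]
So \eqref{D} holds with $W=P$.

Now let $\rho>\rs$, and order the singular values as in the definition of nonresonance. Then $Q$ is $\nu$-strongly convex along each $\cR_j$, with $\nu=(\rho-\rs)\delta$. Put $w_j=P_jw=\re(e^{i\vartheta_j}P_jz)$ and $w_{>j}=\sum_{l>j}w_l$. We remove the earlier modes by Lipschitz continuity and then use strong convexity:
\begin{equation}\label{eq:mode}
\langle w_j,\nabla Q(u+w)\rangle\ge\langle w_j,\nabla Q(u+w_{>j})\rangle+\nu\|w_j\|^2-L_\rho\|w_j\|\sum_{l<j}\|w_l\| .
\end{equation}
For any integers $m_l$, nonresonance gives $\sigma_j+\sum_{l>j}m_l\sigma_l\ne0$. By the Kronecker--Weyl theorem,
\[
\E_U\exp\Big(i\vartheta_j+i\sum_{l>j}m_l\vartheta_l\Big)=0 .
\]
Trigonometric polynomials are dense, so $\E_U[e^{i\vartheta_j}\phi(\vartheta_{j+1},\dots,\vartheta_J)]=0$ for every continuous periodic $\phi$. Hence the first term on the right of \eqref{eq:mode} has mean zero, and
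\[
\langle P_jz,\nabla F(Z)\rangle\ge\tfrac\nu2\|P_jz\|^2-L_\rho\|P_jz\|\sum_{l<j}\|P_lz\| .
\]
Take $\omega_j=\tau^{2j}$ with $\tau=\min\{1,\nu/(2JL_\rho)\}$, and put $a_j=\tau^j\|P_jz\|$. Then
\[
\langle Wz,\nabla F(Z)\rangle\ge\frac\nu2\sum_ja_j^2-L_\rho\tau\sum_{l<j}a_la_j\ge\frac\nu4\sum_ja_j^2\ge\frac{\nu\tau^{2J}}4\|z\|^2 .\qedhere
\]
\end{proof}

\subsection{One iteration inequality}
\begin{proof}[Proof of Lemma~\ref{lem:one}]
We take $k$ large enough that $\alpha_k\le\eta_k\le\min\{1,1/L\}$. The constants below then do not depend on $c_k$. Only the meaning of ``large $k$'' does.

The field $\Phi$ in \eqref{eq:mu} is Lipschitz and satisfies $\|\Phi(Z)\|\le L_\rho\|z\|$, because $\nabla Q(u)=\nabla f(u)$. By \eqref{eq:haar} and \eqref{eq:gradF}, $\bar\Phi=P\nabla F$. Thus $N(Z)+\|P\nabla F(Z)\|\le C\|z\|$. The choice of $\mu_k$ gives
\[
D_k=\Phi(Z_k)+P_0g_k,\qquad u_{k+1}-u_k=-\eta_kP_0g_k,\qquad\|P_0g_k\|\le2S_k+L\|z_k\| .
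\]
From \eqref{eq:sizes} and \eqref{eq:storm}, we deduce
\begin{equation}\label{eq:n}
\E_k\|n_{k+1}\|^2\le C\big(\alpha_k^2+\eta_k\|z_k\|^2+\eta_k^2S_k^2\big).
\end{equation}

\emph{Step 1: the amplitude.} We have $\mu_{k+1}-\mu_k=P(\nabla f(u_{k+1})-\nabla f(u_k)-\alpha_ke_k+n_{k+1})$. By Lemma~\ref{lem:rot}, the hypothesis of Lemma~\ref{lem:avg} holds with $\Delta_k=-\eta_kP_0g_k+M_k+B_k$, where
\[
M_k=is_{k+1}U_{-s_k}\Omega^{-1}Pn_{k+1},\qquad\|B_k\|\le Cs_k^3(\|z_k\|+S_k).
\]
In particular, $\E_kM_k=0$, $\|M_k\|\le Cs_k\|n_{k+1}\|$, and $\|\Delta_k\|\le C\eta_k(\|z_k\|+S_k)+Cs_k\|n_{k+1}\|$. Applying $P$ to the conclusion of Lemma~\ref{lem:avg}, we get
\begin{gather*}
\hat z_{k+1}=U_{s_k}\big(\hat z_k-\eta_kP\nabla F(Z_k)+M_k+\eta_k\zeta_k\big),\qquad\|\hat z_k-z_k\|\le C_Ts_k\|z_k\|,\\
\|\zeta_k\|\le C_1\dd(T)\|z_k\|+C_T\big(s_k\|z_k\|+s_kS_k+\|n_{k+1}\|\big).
\end{gather*}
Fix $T$ with $4C_1\dd(T)\le\kappa/2$. For large $k$ we have $\|\hat z_k\|\le2\|z_k\|$. The norm $\|z\|_W^2=\langle Wz,z\rangle$ is invariant under $\G$, and $\hat z_k$ is determined by $\xi_1,\dots,\xi_k$. Expanding the square and using \eqref{D}, we obtain
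\begin{align*}
\E_k\|\hat z_{k+1}\|_W^2\le{}&\|\hat z_k\|_W^2-\big(\tfrac32\kappa-C_Ts_k\big)\eta_k\|z_k\|^2+C_T\eta_k\|z_k\|\big(s_kS_k+\E_k\|n_{k+1}\|\big)\\
&+C_T\big(\eta_k^3S_k^2+\eta_k\E_k\|n_{k+1}\|^2\big).
\end{align*}
By Young's inequality and \eqref{eq:n}, for large $k$,
\[
\E_k\|\hat z_{k+1}\|_W^2\le\|\hat z_k\|_W^2-\kappa\eta_k\|z_k\|^2+C_T\big(\eta_k^2S_k^2+\eta_k\alpha_k^2\big).
\]
Let $G_k=\|\hat z_k\|_W^2/\eta_k$. We divide by $\eta_{k+1}$ and use $0\le\eta_{k+1}^{-1}-\eta_k^{-1}\le Cs_k$, which follows from \eqref{eq:slow}. For large $k$,
\begin{equation}\label{eq:1}
\E_kG_{k+1}\le G_k-\tfrac\kappa2\|z_k\|^2+C_2\big(\eta_kS_k^2+\alpha_k^2\big).
\end{equation}

\emph{Step 2: the center.} We have $\|P_0g_k-P_0\nabla f(u_k)\|\le\|e_k\|+L\|z_k\|$. Since $\eta_k\le1/L$, the descent lemma gives
\begin{equation}\label{eq:2}
f(u_{k+1})\le f(u_k)-\tfrac{\eta_k}2\|P_0\nabla f(u_k)\|^2+\eta_k\|e_k\|^2+\eta_kL^2\|z_k\|^2 .
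\end{equation}

\emph{Step 3: the estimator.} Let $\beta_k=\eta_k/\alpha_k$. We have $\beta_{k+1}/\beta_k=1+O(1/k)$ and $k\alpha_k\to\infty$. Hence $\beta_{k+1}(1-\alpha_k)\le\beta_k-\eta_k/2$ and $\beta_{k+1}\le2\beta_k$ for large $k$. Also $\beta_k\eta_k=1/c_k$. By \eqref{eq:storm} and \eqref{eq:n},
\begin{equation}\label{eq:3}
\E_k\,\beta_{k+1}\|e_{k+1}\|^2\le\beta_k\|e_k\|^2-\tfrac{\eta_k}2\|e_k\|^2+C_3\eta_k\alpha_k+\frac{C_3}{c_k}\big(\|z_k\|^2+\eta_kS_k^2\big).
\end{equation}

\emph{Step 4: combination.} Let $\theta=1/(8C_2)$. Add \eqref{eq:2}, three times \eqref{eq:3}, and $\theta$ times \eqref{eq:1}:
\[
\E_kY_{k+1}\le Y_k-\Big(\frac38-\frac{3C_3}{c_k}\Big)\eta_kS_k^2-\Big(\frac{\theta\kappa}2-\frac{3C_3}{c_k}-\eta_kL^2\Big)\|z_k\|^2+C\eta_k\alpha_k .
\]
The lemma follows once $\eta_kL^2\le\theta\kappa/8$ and $c_k\ge24C_3\max\{1,1/(\theta\kappa)\}$. The latter bound is the meaning of ``sufficiently large'' in \eqref{eq:par}. It holds for all large $k$ if $c_k=\log(k+k_0)$.
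\end{proof}

\subsection{Main theorem}
\begin{proof}[Proof of Theorem~\ref{th:above}]
By Lemma~\ref{lem:damp}, we may apply Lemma~\ref{lem:one}. For both choices of $c_k$, we have $\eta_k\alpha_k=O(1/(k\log^2k))$, which is summable. Each $Y_k$ is nonnegative and integrable, so
\[
\sum_k\E\big[\eta_kS_k^2+\|z_k\|^2\big]<\infty .
\]
By \eqref{eq:mu},
\[
\nabla f(x_k)+A^\top\lambda_k=\big(\nabla f(x_k)-\nabla f(u_k)\big)+P_0\nabla f(u_k)-Pe_k+\big(A^\top\lambda_k+\mu_k\big).
\]
With \eqref{eq:sizes}, this gives $\eta_k\|\nabla f(x_k)+A^\top\lambda_k\|^2+\|Ax_k\|^2\le C(\eta_kS_k^2+\|z_k\|^2)$, and \eqref{eq:sum} follows. At the index $\hat k$, the two expected squared residuals are therefore $O(1/(K\eta_K))=\widetilde O(K^{-2/3})$ and $O(1/K)$. Jensen's inequality completes the proof.
\end{proof}

\section{Below the Threshold: Proofs for Section~\ref{sec:below}}\label{app:below}
\subsection{Main theorem}
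\begin{proof}[Proof of Theorem~\ref{th:below}]
We use $\mu_k=0$, so \eqref{eq:main} holds with $e_k=0$.

\emph{Step 1: a barrier.} We have $\|\re UZ\|\le\|Z\|$ and $\E_U\|\re UZ\|^2\ge\|Z\|^2/2$. Hence $\|\re UZ\|\ge\|Z\|/2$ with Haar probability at least $1/3$, and $F$ is coercive. Since $F\in C^\infty$, Sard's theorem gives a regular value $\ell\in(\inf F,f^*)$. By compactness, there is $h>0$ such that
\[
\inf F<\ell-h,\qquad\ell+h<f^*,\qquad\|\nabla F\|\ge h\ \text{ on }\{|F-\ell|\le h\}.
\]
The set $\mathcal K=\{F\le\ell+h\}$ is compact. Since $F(u)=f(u)\ge f^*$, we have $\|z\|\ge\underline r$ on $\mathcal K$ for some $\underline r>0$.

\emph{Step 2: trapping.} Suppose $Z_k\in\mathcal K$ and $\epsilon_k\le1$. Lemma~\ref{lem:rot} gives
\begin{equation}\label{eq:near}
\|Z_{k+1}-U_{s_k}Z_k\|\le C\eta_k ,
\end{equation}
so $N(Z_k)$ and $N(Z_{k+1})$ are bounded. By \eqref{eq:main},
\[
F(\hat Z_{k+1})\le F(\hat Z_k)-\tfrac{\eta_k}2\|\nabla F(\hat Z_k)\|^2+C\eta_k\epsilon_k^2,\qquad|F(\hat Z_j)-F(Z_j)|\le C\epsilon_k\quad(j=k,k+1).
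\]
These constants depend on $\mathcal K$ but not on the initial point. Choose $T$ and $k_1$ so that $\epsilon_k\le1$, $C\epsilon_k\le h$ and $C\epsilon_k^2\le h^2/2$ for $k\ge k_1$.

Let $k\ge k_1$, $Z_k\in\mathcal K$ and $F(\hat Z_k)\le\ell$. If $F(\hat Z_k)\ge\ell-h$, then $F(\hat Z_{k+1})\le F(\hat Z_k)$. Otherwise $F(\hat Z_{k+1})\le\ell-h+C\eta_k\epsilon_k^2\le\ell$. In both cases $F(\hat Z_{k+1})\le\ell$, and so $Z_{k+1}\in\mathcal K$. By induction, $F(Z_{k_1})<\ell-h$ implies $Z_k\in\mathcal K$ for all $k\ge k_1$.

Since $\eta_kL_\rho<1$, the map $x\mapsto x-\eta_k\nabla Q(x)$ is a homeomorphism. Hence so is $(x_0,\lambda_0)\mapsto(x_{k_1},\lambda_{k_1})$. The linear map $(x_{k_1},\lambda_{k_1})\mapsto Z_{k_1}$ is onto $\cH$. Thus $F(Z_{k_1})<\ell-h$ holds for a nonempty open set of initial pairs.

\emph{Step 3: infeasibility.} Choose $T_0$ such that $\dd(t)\le1/8$ for $t\ge T_0$. The map $U\mapsto\|\re Uz\|^2$ is $2\|z\|^2$-Lipschitz. By \eqref{eq:haar}, the mean of $\|\re U_{t'}z\|^2$ over $t'\in[0,t]$ is at least $\|z\|^2/4$ for all $t\ge T_0$.

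Split the large indices into consecutive blocks, on each of which $\sum_js_j\in[T_0,T_0+1]$. In a block starting at $k$, \eqref{eq:slow} and \eqref{eq:near} give
\begin{equation}\label{eq:block}
s_j/s_k=1+O(s_k^2),\qquad z_j=U_{s_k+\dots+s_{j-1}}z_k+O(s_k).
\end{equation}
The block average of $\|Px_j\|^2=\|\re z_j\|^2$ is therefore a Riemann sum up to $o(1)$, and is at least $\underline r^2/4-o(1)$. The block has $O(1/s_k)=o(k)$ indices. Hence $\liminf\frac1K\sum_{k\le K}\|Ax_k\|^2\ge\delta\underline r^2/4$. Since $x_k$ is bounded, the claim follows.
\end{proof}

\subsection{The examples}
\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Since $\rho<\rs$, there are $\bar x$, $j$ and $v\in\cR_j$ with $v^\top\nabla^2Q_\rho(\bar x)v<0$. Set $b=A\bar x$ and move the origin to $\bar x$. For small $t>0$,
\[
F(tv)=\frac1{2\pi}\int_0^{2\pi}Q_\rho(tv\cos\vartheta)\,d\vartheta=f(0)+\frac{t^2}4v^\top\nabla^2Q_\rho(0)v+o(t^2)<f(0).
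\]
Adding $\frac M2\|P_0x\|^2$ leaves $F(tv)$ unchanged and makes $Q_\rho$ coercive. For $M>L$, the new optimal value is at least $f(0)-\|\nabla f(0)\|^2/(2(M-L))$. This exceeds $F(tv)$ when $M$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:res}]
Let $\varphi$ be smooth, with $\varphi=0$ on $[0,2]$ and $0<\varphi''\le1$ on $(2,\infty)$. Then $x\mapsto\varphi(\|x\|)$ is smooth, convex and coercive. Its Hessian is bounded, and is positive definite for $\|x\|>2$. Let $\chi$ be smooth, equal to $1$ for $\|x\|\le3$ and to $0$ for $\|x\|\ge4$. Define
\[
f(x)=M\varphi(\|x\|)-\chi(x)x_1x_2x_3 .
\]
Outside the compact shell $3\le\|x\|\le4$, the Hessian of the second term has zero diagonal. On the shell, the first term dominates if $M$ is large. So $f$ is convex in each coordinate, and $\rs=0$ for every diagonal $A$ with distinct positive entries.

For (i), we have $f^*=f(0)=0$. The orbit of $Z=(1,1,1)$ has real part $(\cos t,\cos2t,\cos3t)$, which stays in the ball of radius $2$. The mean of $\cos t\cos2t\cos3t$ is $1/4$. Hence $F(Z)=-\frac14+\frac\rho4(1+4+9)$, which is negative for $\rho<1/14$.

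For (ii), the order $(a,1,2)$ shows that $A$ is nonresonant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Write $x=(u,w)\in\R^2$. Take $f(x)=\cos w$, the constraint $w=0$, and $\tilde\nabla f(x,\xi)=(\xi\sin w,-\sin w)$ with a uniform random sign $\xi$. Then \eqref{A1} holds. Let $g_0=\nabla f(x_0)$.

The pair $(w_k,\lambda_k)$ follows the method with exact gradients for the one-dimensional problem, whose relaxation has a gap for $\rho<1$. Start it in the open set of Theorem~\ref{th:below}, and use the blocks of that proof with $T_0\ge2\pi/\sqrt\rho$. By \eqref{eq:block}, in each late block $w_j$ crosses $[-\underline r/2,\underline r/2]$ in steps of size $O(s_k)$. With $d_j=\sin w_{j+1}-\sin w_j$, the block sum of $|d_j|$ is thus bounded below by a positive constant. The block has $O(1/s_k)$ indices, so the Cauchy--Schwarz inequality gives
\[
\sum_{\text{block}}\eta_j\le Cs_k\le C\sum_{\text{block}}d_j^2 .
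\]
On the other hand, $\mathcal E_k=\E\|e_k\|^2$ satisfies $\mathcal E_{k+1}=(1-\alpha_k)^2\mathcal E_k+(d_k+\alpha_k\sin w_k)^2$. If $\mathcal E_k$ were bounded, we would have $d_k^2/2\le\mathcal E_{k+1}-\mathcal E_k+C\alpha_k$. Summing up to the end $K$ of a block would give $\sum_{k\le K}\eta_k\le C(1+\sum_{k\le K}\alpha_k)$. This contradicts $\alpha_k/\eta_k\to0$ and $\sum_k\eta_k=\infty$.
\end{proof}

\section{Extensions: Proofs for Section~\ref{sec:ext}}\label{app:ext}
\begin{proof}[Proof of Theorem~\ref{th:det}]
The step sizes enter Lemmas~\ref{lem:rot} and~\ref{lem:avg} only through their boundedness and the bound $0\le1-s_{k+1}/s_k\le Cs_k^3$. Both hold for constant steps. In Steps 1 and 2 of the proof of Lemma~\ref{lem:one}, set $e_k=n_k=0$ and drop the terms in $\alpha_k$. The condition that $k$ be large is then needed only to make $s_k$ small. Hence \eqref{eq:1} and \eqref{eq:2} hold for all $k$ if the step is small enough. The nonnegative quantity $f(u_k)-f^*+\theta G_k$ then decreases by at least $\frac{\eta_k}4S_k^2+\frac{\theta\kappa}4\|z_k\|^2$ at each iteration. We conclude as in the proof of Theorem~\ref{th:above}.
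\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gamma}]
Set $\Omega=(A^\top\Gamma A)^{1/2}$. Replace $\sqrt\rho\,\sigma_j$ and $\cR_j$ by the nonzero eigenvalues of $\Omega$ and their eigenspaces, also in the definitions of $\rs$ and nonresonance. The proofs of Theorems~\ref{th:above} and~\ref{th:below} use only two properties of $\Omega$: its range is $\cR$, and $A^\top\lambda_{k+1}=A^\top\lambda_k+\Omega^2x_{k+1}$. Both theorems therefore remain valid, and \eqref{D} still implies \eqref{eq:sum}.

(i) The frequencies of block $l$ are $\sqrt{\gamma_l}$ times the nonzero singular values of $A_l$. For almost every $\gamma$, no frequency of one block is an integer combination of frequencies of the other blocks. Let $z^l$ and $w^l$ be the parts of $z$ and $w=\re Uz$ in block $l$. As in the proof of Lemma~\ref{lem:damp}, we get $\E_U\langle w^l,\nabla Q(u+w-w^l)\rangle=0$. The function $Q$ is $\rho\delta$-strongly convex along the row space of $A_l$. Hence $\langle z^l,\nabla F(Z)\rangle\ge\frac{\rho\delta}2\|z^l\|^2$. Summing over $l$ gives \eqref{D} with $W=P$.

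(ii) Every real symmetric matrix is orthogonally similar to one with constant diagonal, by the Schur--Horn theorem. So $\cR$ has an orthonormal basis $(v_j)$ with $\|Av_j\|^2=\bar\delta$ for all $j$. Every positive definite operator on $\cR$ equals $A^\top\Gamma A$ for some $\Gamma\succ0$. Choose $\Gamma$ so that $\Omega=\sum_j2^jv_jv_j^\top$. These frequencies, in increasing order, are nonresonant. Also, $Q_\rho$ is convex along each $v_j$ when $\rho\bar\delta\ge L$. Thus $\rs\le L/\bar\delta$, which proves the first claim.

Conversely, fix $\Gamma$. The mean of $\|Av\|^2$ over an orthonormal eigenbasis of $\Omega$ in $\cR$ is $\bar\delta$. So some unit eigenvector $v\in\cR$ has $\|Av\|^2\le\bar\delta$. The function $f(x)=L\cos\langle v,x\rangle+\frac L2\|P_0x\|^2$ is $L$-smooth, its penalty function is coercive, and $f^*=L$. For $\rho<L/\bar\delta$ and small $t>0$,
\[
F(tv)=L-\frac{t^2}4\big(L-\rho\|Av\|^2\big)+o(t^2)<f^* .
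\]
The relaxation has a gap, and Theorem~\ref{th:below} applies.
\end{proof}

\end{document}
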